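# Multitask Adaptive Control without Cluster Separation: Tight Regret for Typical Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for clustered multitask adaptive linear quadratic control assume that the clusters are separated. We ask what a system pays for not knowing its cluster when they are not. For a worst-case cost matrix, two clusters cancel the entire benefit of collaboration. We show that such costs are rare. Fix any fleet of $N$ clusters, each with at least $m$ systems and diameter at most $\epsilon$, and draw the state cost once from a ball of radius $\eta$. For state dimension $d_x\ge2$, the optimal expected regret is, up to logarithms,
$$\sqrt{T/m}+\min\{\sqrt T,\ N^{2/d_x}(1+T\epsilon^2)/\eta^2\}.$$
Scalar systems behave differently and pay an unavoidable $T^{1/4}$. We extend the result to fleets without clusters, where the rate depends on the difference between $d_x$ and the dimension of the fleet. One polynomial-time algorithm attains all the upper bounds, even when $m/2$ adversarial systems may impersonate any cluster.

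## 1 Introduction

A single system that learns its linear quadratic regulator (LQR) online incurs regret of order $\sqrt T$ [15]. Fallah, Toso and Anderson [5] study a fleet divided into clusters of similar systems and obtain a leading term $\sqrt{T/m}$ for a cluster with $m$ honest members. They require a minimum distance $\Delta_{\min}$ between clusters and initial estimates accurate to a fraction of $\Delta_{\min}$. Their misclassification bound is driven by each system's exploration. Collaboration reduces that exploration, so the bound weakens as the cluster grows.

This raises a question: **does a system need separation, or exploration, to find out whose data it can use?**

Process noise reveals the closed-loop matrix $A+BK$ at rate $T^{-1/2}$ without any exploration. Each system therefore observes a linear projection of its model $[A\ B]$ for free, and two clusters are hard to distinguish only if their difference lies near the kernel of this projection. The kernel is determined by the optimal gain, and the optimal gain is determined by the cost. Since the cost expresses the task, there is little reason to expect it to be aligned with the differences between plants. We therefore keep the fleet worst-case and average the regret over a small ball of costs.

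**Theorem 1 (Informal).** *Consider $N\ge2$ clusters in arbitrary positions, each with at least $m$ honest systems and diameter at most $\epsilon$. Let the state cost be drawn once from a ball of radius $\eta$. Up to logarithms, the best expected regret that can be guaranteed to every honest system is*
$$
\underbrace{\sqrt{T/m}}_{\text{learning the model}}+\underbrace{\min\{\sqrt T,\ \mathrm{price}\}}_{\text{finding the cluster}},\qquad
\mathrm{price}=\begin{cases}N^{2/d_x}(1+T\epsilon^2)/\eta^{2},& d_x\ge2,\\[2pt] N\sqrt{1+T\epsilon^2}\;T^{1/4}/\eta,& d_x=1.\end{cases}
$$

No separation appears. For $d_x\ge2$ and $\epsilon=0$, the full multitask rate holds once $\eta\ge N^{1/d_x}(m/T)^{1/4}$, a radius that vanishes with $T$. At $\eta=0$, the regret returns to $\sqrt T$ however large the clusters are.

### 1.1 Contributions

- **Tight regret without separation.** For clustered fleets, our upper and lower bounds match up to logarithms in $T,m,N,\epsilon$ and $\eta$ simultaneously (Theorems 2 and 3).
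- **Fleets without clusters.** If the models form an unknown set of dimension $s\le d_x$, the regret of a densely populated fleet is $T^{\max\{0,\,2-d_x+s\}/4}$ up to logarithms. This exponent is optimal (Corollary 1).
- **Adversarial systems.** The algorithm needs no initial model estimate and tolerates $m/2$ adversaries that may lie about their cluster, a case left open in [5]. With $m$ such adversaries, the regret is again $\sqrt T$ (Proposition 3).

### 1.2 Related Work

The closest work is [5], which builds on the clustered identification method of [17]. Both assume separation and a warm start. Kanakeri et al. [7] cluster LQR tasks without models, given a gap between the optimal costs of the clusters. Lee et al. [9] assume a shared linear basis instead of clusters.

For a single system, the conflict between closed-loop identification and control goes back to Polderman [14], and it underlies the lower bounds in [4, 15]. Faradonbeh et al. [6] obtain polylogarithmic regret when side information makes the gain identifiable from the closed loop. Liu characterizes when logarithmic regret is possible [10] and finds exact regret exponents under partial observation [11]. The results in [6, 10, 11] fix the cost and give the model family to the learner. Our confusion radius and two-point lemma are multitask relatives of their identifiability conditions and of [11, Lemma 7]. Here the set of models is unknown, and we determine how the difficulty is distributed over costs. We know of no earlier result of this kind.

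Our criterion is a form of smoothed analysis [16]. Smoothed contextual bandits [8] perturb every context, which supplies excitation. A cost drawn once supplies none. The covering argument in Proposition 2 comes from projection theory [13] and is closest to [2]. Random committees are a classical defense in Byzantine agreement [3].

| Work | Setting | Separation and warm start | Regret, up to logarithms | Lower bound |
|---|---|---|---|---|
| [15] | One system | Not applicable | $\sqrt T$ | Yes |
| [5] | Clusters, fixed cost | Required | $\sqrt{T/m}+\lambda\sqrt T+(1+\lambda)^2T\epsilon^2+Te^{-c\sqrt{\tau_1/m}}$ | No |
| This work | Clusters, typical cost | Not required | Theorem 1 | Yes |

*Table 1. In [5], $\lambda$ is the resilience coefficient of the aggregator and $\tau_1$ is the first epoch length. Unlike [5, 15], we do not track how multiplicative constants depend on the dimensions.*

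### 1.3 Notation

The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices. For $\Delta=[\Delta_A\ \Delta_B]$ and a gain $K$, write $\Delta\langle K\rangle=\Delta_A+\Delta_BK$. With $M$ systems and horizon $T\ge3$, set $\Lambda=\log(MT)$. The notation $\widetilde{\mathcal O}$ hides powers of $\Lambda$.

Positive constants $c,C,T_0$ may change between occurrences. They depend only on the dimensions and on the quantities $\mathcal P,C_0,Q_\circ,R,s,\Theta_\circ$ introduced below. They never depend on $T,M,m,N,\epsilon$ or $\eta$.

## 2 Problem Setup

There are $M$ systems, of which $f$ are adversarial. Honest system $i$ has an unknown model $\Theta^{(i)}_\star=[A^{(i)}_\star\ B^{(i)}_\star]$ and evolves as
$$x^{(i)}_{t+1}=A^{(i)}_\star x^{(i)}_t+B^{(i)}_\star u^{(i)}_t+w^{(i)}_t,\qquad x^{(i)}_t\in\mathbb R^{d_x},\quad u^{(i)}_t\in\mathbb R^{d_u}.$$
The vectors $w_t^{(i)}$, $t\ge-1$, are independent standard Gaussians, and $x_0^{(i)}=w_{-1}^{(i)}$. We drop the index $i$ when it is clear.

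**Assumption 1 (Models).** The honest models lie in a known compact set $\mathcal P$ of stabilizable pairs with $A$ invertible and $B$ of full column rank. Each system holds a gain $K_0$ with $\|K_0\|\le C_0$ and $\|(\Theta_\star\langle K_0\rangle)^t\|\le C_0(1-1/C_0)^t$ for all $t\ge0$, where $C_0>1$ is known.

Invertibility of $A$ is automatic for exactly sampled continuous-time plants.

**Assumption 2 (Fleet).** For some $\epsilon\in[0,1]$, integer $m\ge1$, $N\ge1$ and $s\in[0,d_x]$:

(a) Each honest system has at least $m$ *neighbors*. These are the honest systems, itself included, whose models are within $\epsilon$ of its own.

(b) For all $r\ge\omega\ge\epsilon$ with $\omega>0$, the honest models in any ball of radius $r$ can be covered by at most $N(r/\omega)^s$ sets of diameter at most $\omega$.

A fleet of $N$ clusters, each with diameter at most $\epsilon$ and at least $m$ honest members, satisfies Assumption 2 with $s=0$. This is the heterogeneity model of [5]. Positive $s$ allows curves, surfaces and fractals. We write
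$$\kappa=d_x-s,\qquad h=1+T\epsilon^2.$$

### 2.1 Certainty-Equivalent Control with a Typical Cost

Fix $R\succ0$ and $Q_\circ\succ0$, and let $\eta_0=\min\{1,\lambda_{\min}(Q_\circ)/2\}$. For $0<\eta\le\eta_0$, let $\mathcal Q_\eta$ be the closed ball of symmetric matrices with center $Q_\circ$ and radius $\eta$. After the honest models are fixed, one matrix $Q$ is drawn uniformly from $\mathcal Q_\eta$ and announced.

Let $P(\Theta,Q)$ be the stabilizing Riccati solution and $K(\Theta,Q)=-(R+B^\top PB)^{-1}B^\top PA$ the optimal gain. Their values at $\Theta_\star^{(i)}$ are $P_\star^{(i)}$ and $K_\star^{(i)}$. The expected regret of system $i$ is
$$\mathcal R_T^{(i)}(Q)=\mathbb E\Big[\sum_{t=0}^{T-1}\big(x_t^\top Qx_t+u_t^\top Ru_t\big)\Bigm|Q\Big]-T\operatorname{tr}P^{(i)}_\star .$$
The draw of $Q$ is part of the problem: both the learner and the benchmark are evaluated under it.

### 2.2 Adversarial Systems

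The adversarial set is chosen before the algorithm starts. Adversaries know the models, $Q$ and the entire past, and they send arbitrary messages. We assume $f\le m/2$. This bounds their total number, whereas [5] bounds their number in each cluster and does not let them change clusters.

> **Goal.** Determine the smallest bound on $\mathbb E_Q\mathcal R_T^{(i)}(Q)$ that an algorithm can guarantee for every honest system in every fleet satisfying Assumptions 1 and 2.

The algorithm uses $m$ and $\epsilon$, but not $N$, $s$ or $\eta$. Its parameters are
$$p=\min\{1,C_1\Lambda/m\},\qquad \beta_k=C_2\sqrt{\Lambda/\tau_k},\qquad \tau_k=2^k\lceil C_3\Lambda\rceil,$$
$$\alpha_k=\max\{\beta_k,\ p^{1/4}\sqrt{\beta_k}\},\qquad \omega_k=\beta_k+\epsilon.$$
The constants $K_b,x_b,C_1,C_2,C_3,C_4$ are chosen sufficiently large, in that order. In particular, $\beta_0$ is smaller than any constant we need, and $\alpha_k\le\sqrt{\beta_k}\le1$. Each system maintains a confidence ball with center $\bar\Theta_k$ and radius $D_k$.

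**Algorithm 1: Multitask certainty-equivalent control with scouts**

1. The server makes each system a *scout* independently with probability $p$ and announces the result. The other systems are *followers*.
2. Epoch $k=0,1,\dots$ lasts $\tau_k$ steps, and the algorithm stops at time $T$. Each system plays $u_t=K_kx_t+\sigma_kg_t$ with fresh $g_t\sim\mathcal N(0,I)$. It then computes the least-squares estimate $\widehat\Theta_k$ from that epoch's data.
3. Epoch $0$ uses $K_0$ and $\sigma_0=1$. It ends with $(\bar\Theta_1,D_1)=(\widehat\Theta_0,\beta_0)$.
4. Epoch $k\ge1$ uses $K_k=K(\bar\Theta_k,Q)$.
   - A scout uses $\sigma_k=\beta_k/\alpha_k$, broadcasts $\widehat\Theta_k$, and sets $(\bar\Theta_{k+1},D_{k+1})=(\widehat\Theta_k,\alpha_k)$.
   - A follower uses $\sigma_k=D_k$ and obtains $(\bar\Theta_{k+1},D_{k+1})$ from Algorithm 2.
5. If $\|x_t\|^2>x_b^2\Lambda$, or if $K_k$ is undefined or has norm above $K_b$, the system aborts and plays $u_t=K_0x_t$ from then on.

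**Algorithm 2: Closed-loop shortlisting, given scout reports $Y_j$**

1. Let $(\widetilde\Theta,\widetilde D)$ be whichever of $(\bar\Theta_k,D_k)$ and $(\widehat\Theta_k,\beta_k/D_k)$ has the smaller radius.
2. Let $\mathcal L$ contain the scouts $j$ with
$$\|Y_j-\widetilde\Theta\|\le2\sqrt{\beta_k}+\epsilon\quad\text{and}\quad\|(Y_j-\widehat\Theta_k)\langle K_k\rangle\|\le C_4\omega_k.$$
3. Let $\mathcal L'$ contain those $j\in\mathcal L$ for which more than $3pm/4$ indices $l\in\mathcal L$ satisfy $\|Y_l-Y_j\|\le2(\alpha_k+\epsilon)$.
4. If $\mathcal L'$ is empty, return $(\widetilde\Theta,\widetilde D)$. Otherwise pick $j\in\mathcal L'$ and set $D'=\operatorname{diam}\{Y_l:l\in\mathcal L'\}+\alpha_k+\epsilon$. Return whichever of $(\widetilde\Theta,\widetilde D)$ and $(Y_j,D')$ has the smaller radius.

A follower never has to name its cluster. It explores only as much as the reports compatible with its own closed loop disagree. There are $\mathcal O(\log T)$ epochs, each requiring one regression, one Riccati solution and pairwise comparisons of the reports.

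## 3 Error Bounds for Multitask System Identification

Define the *confusion radius* of honest system $i$ at resolution $\omega$ by
$$\rho_i(\omega)=\max\Big\{\|\Theta_\star^{(j)}-\Theta_\star^{(i)}\|:\ j\text{ honest},\ \big\|(\Theta_\star^{(j)}-\Theta_\star^{(i)})\langle K_\star^{(i)}\rangle\big\|\le\omega\Big\}.$$
It is the distance to the farthest system that looks like system $i$ under $i$'s optimal controller. The first two results hold for every $Q\in\mathcal Q_{\eta_0}$, under Assumptions 1 and 2(a) and $f\le m/2$.

**Lemma 1 (Success event).** *With probability at least $1-T^{-2}$, the following hold for all honest systems.*

(i) *$\|w_{t-1}\|^2+\|g_t\|^2\le C\Lambda$ for $0\le t\le T$.*

(ii) *In each epoch completed without aborting, $E=\widehat\Theta_k-\Theta_\star$ satisfies $\|E\langle K_k\rangle\|\le\beta_k$ and $\|E\|\le\beta_k/\sigma_k$.*

(iii) *More than $3pm/4$ of the system's neighbors are scouts, and at most $3pm/4$ adversaries are scouts.*

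**Proposition 1 (Estimation error).** *On the event of Lemma 1, no honest system aborts, and $\|\bar\Theta_k-\Theta_\star\|\le D_k\le\sqrt{\beta_{k-1}}$ for all $k\ge1$. Each honest follower $i$ also satisfies*
$$D_{k+1}\le2\rho_i(C\omega_k)+7\alpha_k+5\epsilon,\qquad k\ge1.$$

We next let the cost vary.

**Lemma 2 (The cost spreads the gain).** *Fix $\Theta\in\mathcal P$ and a unit vector $v\in\mathbb R^{d_u}$. For $Q$ uniform on $\mathcal Q_\eta$, the vector*
$$\xi=\big(K(\Theta,Q)-K(\Theta,Q_\circ)\big)^\top v\in\mathbb R^{d_x}$$
*has density at most $C\eta^{-d_x}$. Its density is at least $c\eta^{-d_x}$ on $\{\|\xi\|\le c_0\eta\}$, for a constant $c_0\in(0,1]$.*

**Proposition 2 (Confusion is rare).** *Under Assumptions 1 and 2(b), if $\kappa>0$, then for all $r,\omega>0$ with $\omega\ge\epsilon$,*
$$\mathbb P_Q\big(\rho_i(\omega)>r\big)\le CN\eta^{-d_x}(\omega/r)^{\kappa}.$$

**Discussion.** Proposition 1 replaces the probability of misclassification by the distance to a system that could be mistaken for one's own. Proposition 2 bounds this distance without any separation. A nearby cluster is easily confused with one's own, but its model is almost correct. A cluster at distance $r$ is confused only for a fraction $\mathcal O((\omega/(\eta r))^{d_x})$ of costs.

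## 4 Regret Analysis

For $n\ge1$, define
$$\Gamma(n)=\max_{0<y\le\sqrt T}\ y\min\big\{1,\ n(h/y)^{\kappa/2}\big\}
=\begin{cases}\min\{\sqrt T,\ n^{2/\kappa}h\},&\kappa\ge2,\\[2pt] \min\{\sqrt T,\ nh^{\kappa/2}T^{(2-\kappa)/4}\},&0\le\kappa\le2.\end{cases}\tag{1}$$

**Theorem 2 (Upper bound).** *Under Assumptions 1 and 2 and $f\le m/2$, Algorithm 1 satisfies, for every honest $i$ and every $Q\in\mathcal Q_{\eta_0}$,*
$$\mathcal R_T^{(i)}(Q)\le C\Lambda^2\sqrt{T/m}+C\Lambda^3+C\Lambda\sum_{k:\,\tau_k\le T}\tau_k\min\big\{\beta_k,\ \epsilon^2+\rho_i(C\omega_k)^2\big\}.\tag{2}$$
*In particular, the regret is $\widetilde{\mathcal O}(\sqrt T)$ for every cost. On average over the cost,*
$$\mathbb E_Q\mathcal R_T^{(i)}(Q)\le C\Lambda^2\sqrt{T/m}+C\Lambda^4\,\Gamma(N\eta^{-d_x}).\tag{3}$$

For the lower bounds, suppose that $\mathcal P$ has an interior point $\Theta_\circ$. Suppose also that $C_0$ is large enough for $K(\Theta_\circ,Q_\circ)$ to serve as $K_0$ throughout a neighborhood of $\Theta_\circ$. The algorithm may be centralized and may know $Q,N,s,m,\epsilon$ and $\eta$.

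**Theorem 3 (Lower bound).** *There is a constant $N_0$, equal to $2$ when $s=0$ and depending only on $d_x$ otherwise, such that the following holds. Let $N\ge N_0$, $T\ge T_0$, $M\ge2mNT^{s/4}$ and $f=0$. For every algorithm, there are a fleet satisfying Assumptions 1 and 2 and a system $i$ with*
$$\mathbb E_Q\mathcal R_T^{(i)}(Q)\ge c\sqrt{T/m}+c\,\Gamma(N\eta^{-\kappa})-C.$$

Substituting (1) into the two theorems gives the optimal rates.

**Corollary 1 (Optimal regret).** *For $N,T,M$ as in Theorem 3, the following hold up to a factor $C\Lambda^4$ and an additive constant.*

(a) *For $s=0$ and every $\eta\in(0,\eta_0]$, the optimal regret is the expression in Theorem 1.*

(b) *For every $s$ and fixed $\eta$, it is $\sqrt{T/m}+\Gamma(N)$, with constants that may depend on $\eta$. If $N$ is also fixed and $\epsilon\le T^{-1/2}$, this has order*
$$\sqrt{T/m}+T^{\max\{0,\,2-d_x+s\}/4}.$$

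Neither the averaging over costs nor a limit on the total number of adversaries can be dropped.

**Proposition 3 (Aligned costs and impersonated clusters).** *Let $T\ge T_0$, $m\ge1$, $M=2m+1$ and $\epsilon=0$, and fix any algorithm.*

(a) *For each $Q\in\mathcal Q_{\eta_0}$, some honest fleet with two clusters of size at least $m$ has a system with $\mathcal R_T^{(i)}(Q)\ge c\sqrt T$.*

(b) *If $f=m$, some fleet with one honest cluster and some attack give $\mathbb E_Q\mathcal R_T^{(i)}(Q)\ge c\sqrt T$ for an honest system.*

**Discussion.** The transition at $\kappa=2$ comes from a heavy tail. Ignoring logarithms, the regret due to confusion exceeds $y$ with probability at most $N\eta^{-d_x}(h/y)^{\kappa/2}$, and a system's own exploration caps it at $\sqrt T$. For $\kappa>2$, this tail is integrable and typical costs determine the mean. For $\kappa<2$, the rare costs that reach the cap dominate. Scalar clusters have $\kappa=1$, so for fixed $N$, $\eta$ and $h$, a fraction $T^{-1/4}$ of costs can produce regret $\sqrt T$.

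The result also changes the role of heterogeneity. The term $T\epsilon^2$ in [5] does not involve the number of clusters. Without separation, and for $d_x\ge2$, it must be multiplied by $N^{2/d_x}/\eta^2$ until it reaches $\sqrt T$, because wide clusters overlap more often after projection.

### 4.1 Proof Idea

For the upper bound, a change of variables in the Riccati equation makes the optimal gain linear in a symmetric matrix with a nearly uniform distribution. The closed-loop map then behaves like a random projection, and a covering argument controls the confusion radius.

For the lower bound, we place clusters on two parallel copies of a finite set in $\mathbb R^{d_x}$. Changing $Q$ slides the projection of one copy across the projection of the other. Whenever two projected clusters meet, a system that might belong to either must explore or use an inaccurate controller. Counting these meetings recovers the tail in Proposition 2, up to a factor $\eta^{s}$.

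## 5 Example: Unicycle Fleets

The linearized unicycles in [5] have $d_x=3$, invertible $A$ and full-rank $B$, and they are controllable at nonzero speed. Fix $\eta$. For any $N$ operating points in a compact range of nonzero speeds, with $m$ robots at each, Theorem 2 gives regret $\widetilde{\mathcal O}(\sqrt{T/m}+N^{2/3})$.

Now take $M\ge T^{1/4}$ robots with a common speed and equally spaced headings. No two are identical, and adjacent models are at distance of order $1/M$. The models lie on a smooth closed curve, so Assumption 2 holds with $s=1$, $N=\mathcal O(1)$ and $m$ of order $M\epsilon$ whenever $\epsilon\ge1/M$. Choosing $\epsilon=(MT)^{-1/5}$ gives regret
$$\widetilde{\mathcal O}\big(1+T^{3/5}M^{-2/5}\big).$$
The algorithm is not told the curve.

## 6 Future Work

For $s>0$ and small $\eta$, our bounds can differ by a factor $\eta^{-s}$. We have not optimized the logarithms, and the algorithm takes $m$ and $\epsilon$ as inputs. It would also be useful to treat singular $A$, where identity (6) suggests that the rank of $A$ should replace $d_x$.

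## References

1. Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
2. K. Barański, Y. Gutman, A. Śpiewak. Regularity of almost-surely injective projections in Euclidean spaces. Preprint, 2023.
3. G. Bracha. An $O(\log n)$ expected rounds randomized Byzantine generals protocol. Journal of the ACM, 1987.
4. A. Cassel, A. Cohen, T. Koren. Logarithmic regret for learning linear quadratic regulators efficiently. ICML, 2020.
5. K. Fallah, L. F. Toso, J. Anderson. Adversarially robust multitask adaptive control. arXiv:2511.05444, 2025.
6. M. K. S. Faradonbeh, A. Tewari, G. Michailidis. On adaptive linear-quadratic regulators. Automatica, 2020.
7. V. Kanakeri, S. Bajaj, A. Verma, V. Gupta, A. Mitra. Harnessing data from clustered LQR systems: personalized and collaborative policy optimization. arXiv:2511.17489, 2025.
8. S. Kannan, J. Morgenstern, A. Roth, B. Waggoner, Z. S. Wu. A smoothed analysis of the greedy algorithm for the linear contextual bandit problem. NeurIPS, 2018.
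9. B. D. Lee, L. F. Toso, T. T. Zhang, J. Anderson, N. Matni. Regret analysis of multi-task representation learning for linear-quadratic adaptive control. arXiv:2407.05781, 2024.
10. Z. Liu. Controller identifiability: the boundary between logarithmic and square-root local minimax regret in structured adaptive LQR. arXiv:2609.37063, 2026.
11. Z. Liu. Minimax regret rates for adaptive LQG control on fixed parameter sets. arXiv:2611.01739, 2026.
12. P. Lancaster, L. Rodman. *Algebraic Riccati Equations*. Oxford University Press, 1995.
13. J. M. Marstrand. Some fundamental geometrical properties of plane sets of fractional dimensions. Proceedings of the London Mathematical Society, 1954.
14. J. W. Polderman. On the necessity of identifying the true parameter in adaptive LQ control. Systems & Control Letters, 1986.
15. M. Simchowitz, D. J. Foster. Naive exploration is optimal for online LQR. ICML, 2020.
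16. D. A. Spielman, S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. Journal of the ACM, 2004.
17. L. F. Toso, H. Wang, J. Anderson. Learning personalized models with clustered system identification. CDC, 2023.
18. A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

# Appendix

## A Appendix Roadmap

Appendix B collects standard tools. Appendix C proves Lemma 1 and Proposition 1, and Appendix D proves Lemma 2 and Proposition 2. Appendix E proves Theorem 2. Appendix F proves Theorem 3 and Proposition 3.

## B Auxiliary Results

Let $\mathcal P^+$ be a closed neighborhood of $\mathcal P$, of fixed small radius, that contains only stabilizable pairs. The maps $P(\Theta,Q)$ and $K(\Theta,Q)$ are smooth for stabilizable $\Theta$ and $Q\succ0$ [12]. They and their first derivatives are therefore bounded and Lipschitz on the compact set $\mathcal P^+\times\mathcal Q_{\eta_0}$. Choose $K_b\ge C_0$ to bound $\|K\|$ there.

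With $F=A+BK$ and $H=R+B^\top PB$, the Riccati equation gives
$$RK+B^\top PF=0,\qquad P=Q+K^\top RK+F^\top PF=Q+A^\top PF.\tag{4}$$
There is a constant $\theta\in(0,1)$ with $Q\succeq\theta P$ on this compact set. Hence $F^\top PF\preceq(1-\theta)P$, so $F$ contracts the norm $(x^\top Px)^{1/2}$.

**Lemma 3 (Regret and control error).** *For any policy, let $e_t=u_t-K_\star x_t$, $S_n=\mathbb E\sum_{t<n}\|e_t\|^2$ and $T'=\lfloor T/2\rfloor$. Then:*

(i) *$\mathbb E\sum_{t\le n}\|x_t\|^2\le C(n+S_n)$ for $n\ge1$.*

(ii) *$\mathcal R_T\le C(1+S_T)$.*

(iii) *$\mathcal R_T\ge cS_{T'}-C$ for $T\ge T_0$. In particular, $\mathcal R_T\ge-C$.*

*Proof.* Part (i) follows from $x_{t+1}=Fx_t+Be_t+w_t$, the contraction of $F$ and Young's convolution inequality. If the expected cost is infinite, then $S_T=\infty$ by (i), and the other parts are trivial. Otherwise, completing the square gives
$$\mathbb E\sum_{t<n}\big(x_t^\top Qx_t+u_t^\top Ru_t\big)=(n+1)\operatorname{tr}P+\mathbb E\sum_{t<n}e_t^\top He_t-\mathbb E\,x_n^\top Px_n.\tag{5}$$
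Taking $n=T$ proves (ii).

For (iii), let $P_l$ be the $l$-step Riccati matrix, with $P_0=0$. If $P_l\succeq(1-\gamma)P$ for some $\gamma\in[0,1]$, the Bellman recursion gives
$$P_{l+1}\succeq(1-\gamma)P+\gamma Q\succeq\big(1-\gamma(1-\theta)\big)P.$$
Thus $P-P_l\preceq(1-\theta)^lP$. The expected cost of the last $n=T-T'$ steps is at least $\mathbb E\,x_{T'}^\top P_nx_{T'}+\sum_{l<n}\operatorname{tr}P_l$. Adding (5) for the first $T'$ steps and using (i),
$$\mathcal R_T\ge cS_{T'}-C(1-\theta)^{T/2}(T+S_{T'})-C.$$
This proves (iii) for $T\ge T_0$. ∎

**Lemma 4 (Self-normalized bound [1, Theorem 1]).** *Let $a_t$ be predictable vectors, let $\zeta_t$ be conditionally standard Gaussian scalars, and set $V=I+\sum_ta_ta_t^\top$. With probability at least $1-\gamma$,*
$$\Big\|V^{-1/2}\sum_ta_t\zeta_t\Big\|^2\le\log\det V+2\log(1/\gamma).$$

We also use the Bretagnolle–Huber inequality $\int\min(d\mathbb P,d\mathbb P')\ge\frac12e^{-\mathrm{KL}(\mathbb P\|\mathbb P')}$ [18, Lemma 2.6].

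## C Multitask System Identification

### C.1 Proof of Lemma 1

Part (iii) is deterministic if $p=1$. Otherwise $pm=C_1\Lambda$, and Chernoff bounds show that it fails with probability at most $(M+1)e^{-pm/32}\le T^{-2}/2$. Each bound used below fails with probability at most $(MT)^{-C}$, with $C$ as large as we wish. A union bound over systems, times, epochs and coordinates therefore costs at most another $T^{-2}/2$.

Part (i) is a Gaussian tail bound. For (ii), fix a system and an epoch, and let all sums run over that epoch. Write
$$y_t=(x_t,g_t)=\mu_t+\zeta_t,\qquad\zeta_t=(w_{t-1},g_t).$$
The vector $\mu_t$ is determined by the past, and $\zeta_t$ is a standard Gaussian independent of that past. Apply Lemma 4 to each coordinate of $\zeta_t$ against $\mu_t$, and to each coordinate of $w_t$ against $y_t$.

If (i) holds and the system does not abort, then $\|\mu_t\|^2,\|y_t\|^2\le C\Lambda$. Both log-determinants are then at most $C\Lambda$. The first application and Cauchy–Schwarz give, for every unit vector $a$,
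$$2\Big|\sum(a^\top\mu_t)(a^\top\zeta_t)\Big|\le2\sqrt{C\Lambda\Big(1+\sum(a^\top\mu_t)^2\Big)}\le1+\sum(a^\top\mu_t)^2+C\Lambda.$$
Gaussian covariance concentration gives $\sum\zeta_t\zeta_t^\top\succeq\tau_kI/2$, since $\tau_k\ge C_3\Lambda$. Consequently,
$$V:=\sum y_ty_t^\top\succeq(\tau_k/2-C\Lambda)I\succeq\tau_kI/4.$$

During the epoch, $x_{t+1}=[\Theta_\star\langle K_k\rangle\ \ \sigma_kB_\star]\,y_t+w_t$. Least squares commutes with invertible linear changes of the regressors, so
$$[E\langle K_k\rangle\ \ \sigma_kE_B]=\Big(\sum w_ty_t^\top\Big)V^{-1}.$$
By the second application of Lemma 4, this matrix has norm at most $C\sqrt{\Lambda/\tau_k}$, with $C$ independent of $C_2$ and $C_3$. Finally, $E_A=E\langle K_k\rangle-E_BK_k$, $\|K_k\|\le K_b$ and $0<\sigma_k\le1$. This proves (ii) for large $C_2$. ∎

### C.2 Proof of Proposition 1

The bound $D_k\le\sqrt{\beta_{k-1}}$ holds by construction, because $\beta_0\le\sqrt{\beta_0}$, $\alpha_k\le\sqrt{\beta_k}$ and
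$$\widetilde D=\min\{D_k,\beta_k/D_k\}\le\sqrt{\beta_k}.$$
Call a ball *valid* if it contains the system's true model. We prove validity and the absence of aborts by induction over epochs.

**Stability.** In epoch $0$, Assumption 1 and Lemma 1(i) give $\|x_t\|\le C\sqrt\Lambda$. No system aborts, and the first ball is valid by Lemma 1(ii).

Suppose all honest balls are valid up to index $k\ge1$. Their centers lie in $\mathcal P^+$, and the corresponding gains are within $C\sqrt{\beta_0}$ of $K_\star$. For small $\beta_0$, all closed loops in epochs $1,\dots,k$ contract the same norm $(x^\top P_\star x)^{1/2}$ by a fixed factor. Thus $\|x_t\|\le C\sqrt\Lambda$ through epoch $k$, with $C$ independent of $k$ and $x_b$. For large $x_b$, no honest system aborts. Lemma 1(ii) then shows that each scout's next ball and each follower's ball $(\widetilde\Theta,\widetilde D)$ are valid.

**The closed-loop test.** Fix an honest follower $i$ and an honest scout $j$, and let $\Delta=\Theta_\star^{(j)}-\Theta_\star^{(i)}$. We claim that if $\|\Delta\|\le4\sqrt{\beta_k}+\epsilon$, then
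$$\big\|(Y_j-\widehat\Theta^{(i)}_k)\langle K^{(i)}_k\rangle-\Delta\langle K^{(i)}_\star\rangle\big\|\le C\omega_k,\tag{$*$}$$
with $C$ independent of $C_4$. The matrix inside the norm equals
$$E^{(j)}\langle K_k^{(j)}\rangle-E^{(i)}\langle K_k^{(i)}\rangle+E_B^{(j)}\big(K_k^{(i)}-K_k^{(j)}\big)+\Delta_B\big(K_k^{(i)}-K_\star^{(i)}\big).$$
The first two terms have norm at most $\beta_k$, and $\|E^{(j)}\|\le\alpha_k\le\sqrt{\beta_k}$. Validity and the Lipschitz continuity of $K$ give
$$\|K_k^{(i)}-K_\star^{(i)}\|\le C\sqrt{\beta_k},\qquad\|K_k^{(i)}-K_k^{(j)}\|\le C(\sqrt{\beta_k}+\epsilon).$$
The last two terms are therefore at most $C(\beta_k+\epsilon)$, which proves $(*)$.

**Neighbors survive.** If scout $j$ is a neighbor of $i$, then $\|Y_j-\Theta_\star^{(i)}\|\le\alpha_k+\epsilon$, so it passes the first test in step 2. It passes the second by $(*)$ and $\|\Delta\langle K_\star^{(i)}\rangle\|\le C\epsilon$, provided $C_4$ is large.

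There are more than $3pm/4$ such scouts, and their reports are pairwise within $2(\alpha_k+\epsilon)$. They all belong to $\mathcal L'$. Since $\mathcal L'$ contains a report within $\alpha_k+\epsilon$ of $\Theta_\star^{(i)}$, the ball of radius $D'$ in step 4 is valid. This closes the induction.

**Survivors are close.** For any honest $l\in\mathcal L$, the first test implies $\|\Theta_\star^{(l)}-\Theta_\star^{(i)}\|\le4\sqrt{\beta_k}+\epsilon$. The second test and $(*)$ then imply $\|\Theta_\star^{(l)}-\Theta_\star^{(i)}\|\le\rho_i(C\omega_k)$.

At most $3pm/4$ scouts are adversarial. Every report in $\mathcal L'$ is therefore within $2(\alpha_k+\epsilon)$ of an honest report in $\mathcal L$, and hence within $\rho_i(C\omega_k)+3\alpha_k+2\epsilon$ of $\Theta_\star^{(i)}$. It follows that $D'\le2\rho_i(C\omega_k)+7\alpha_k+5\epsilon$. ∎

## D The Confusion Radius for a Typical Cost

### D.1 Proof of Lemma 2

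Put $G=BR^{-1}B^\top$ and $W=(P^{-1}+G)^{-1}$. By (4), $F=A-GPF$, so $PF=WA$. Substituting back into (4),
$$K=-R^{-1}B^\top WA,\qquad Q=(W^{-1}-G)^{-1}-A^\top WA.\tag{6}$$

The map $Q\mapsto W$ is smooth, and (6) supplies a smooth left inverse. It is thus a diffeomorphism from the positive definite cone onto an open set of symmetric matrices. By compactness, it is bi-Lipschitz on $\mathcal Q_{\eta_0}$, with absolute Jacobian determinant in $[c,C]$, uniformly over $\Theta\in\mathcal P$.

Let $W_\circ$ be the image of $Q_\circ$, and let $d_S=d_x(d_x+1)/2$. The density of $W$ lies between $c\eta^{-d_S}$ and $C\eta^{-d_S}$ on the image of $\mathcal Q_\eta$. This image is contained in the ball of radius $C\eta$ about $W_\circ$. It also contains the ball of radius $c\eta$, because its boundary is the image of the sphere $\partial\mathcal Q_\eta$.

By (6),
$$\xi=-A^\top(W-W_\circ)b,\qquad b=BR^{-1}v\ne0.$$
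For $b\ne0$, the map $X\mapsto Xb$ sends the symmetric matrices onto $\mathbb R^{d_x}$. Since $A$ is invertible, $X\mapsto-A^\top Xb$ is also onto, and its nonzero singular values lie in $[c,C]$ by compactness.

Now integrate the density of $W$ over the fibers of this linear map. Each fiber meets the support in volume at most $C\eta^{d_S-d_x}$. For small $c_0$, each fiber with $\|\xi\|\le c_0\eta$ meets it in volume at least $c\eta^{d_S-d_x}$. Both density bounds follow. ∎

### D.2 Proof of Proposition 2

We first show that, for every fixed $\Delta\ne0$,
$$\mathbb P_Q\big(\|\Delta\langle K_\star^{(i)}\rangle\|\le\omega\big)\le C\Big(\frac{\omega}{\eta\|\Delta\|}\Big)^{d_x}.\tag{7}$$
We may assume $\omega<\|\Delta\|/2$, since otherwise (7) is trivial. If $\|\Delta_B\|\le c\|\Delta\|$ for a small $c$, then $\|\Delta\langle K_\star^{(i)}\rangle\|\ge\|\Delta\|/2$ and the probability is zero.

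Otherwise, there are unit vectors $q,v$ with $\Delta_B^\top q=\gamma v$ and $\gamma\ge c\|\Delta\|$. The event in (7) implies $\|\Delta_A^\top q+\gamma K_\star^{(i)\top}v\|\le\omega$. This confines $\xi$ to a fixed ball of radius $\omega/\gamma$, and Lemma 2 gives (7).

The proposition is trivial for $r<\omega$, so let $r\ge\omega$. For $l\ge0$, consider the honest models whose distance from $\Theta_\star^{(i)}$ lies in $(2^lr,2^{l+1}r]$. By Assumption 2(b), we can select at most $N(2^{l+1}r/\omega)^s$ of them so that each of the others is within $\omega$ of a selected one. The selection does not depend on $Q$.

If a model in this shell has closed-loop difference at most $\omega$ from system $i$, some selected model has difference at most $C\omega$. By (7) and a union bound,
$$\mathbb P_Q(\rho_i(\omega)>r)\le C\sum_{l\ge0}N\Big(\frac{2^{l+1}r}{\omega}\Big)^s\Big(\frac{\omega}{\eta2^lr}\Big)^{d_x}\le CN\eta^{-d_x}\Big(\frac\omega r\Big)^\kappa.\qquad∎$$

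## E Regret Upper Bounds

**Proof of (2).** By Lemma 3(ii), it suffices to bound $S_T$. We split it according to the success event, as in [4, 5].

*Failure.* Let $Z=\max_{t\le T}\|(w_{t-1},g_t)\|$, so that $\mathbb EZ^4\le C\Lambda^2$. Before an abort, $\|x_t\|\le x_b\sqrt\Lambda$. At the abort time, $\|x_t\|\le C(\sqrt\Lambda+Z)$, and Assumption 1 preserves a bound of this form afterwards. Thus $\|e_t\|\le C(\sqrt\Lambda+Z)$ on every path. By Cauchy–Schwarz, failure contributes at most $T\cdot C\Lambda\cdot T^{-1}=C\Lambda$.

*Success.* Epochs $0$ and $1$ contribute at most $C\Lambda^2$. In each later epoch, Proposition 1 gives
$$\|e_t\|^2\le C\Lambda(D_k^2+\sigma_k^2).$$
Epoch $k+1$ starts before time $T$ only if $\tau_k\le T$. There are at most $C\Lambda$ such indices $k$, and $\sum_k\tau_k\beta_k\le C\sqrt{\Lambda T}$ over them.

A scout has $D_k^2+\sigma_k^2\le C\beta_k/\sqrt p$. System $i$ is a scout with probability $p$, so this case contributes at most
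$$p\cdot C\Lambda\sqrt{\Lambda T/p}\le C\Lambda^2\sqrt{T/m}.$$
A follower has
$$\sigma_{k+1}^2=D_{k+1}^2\le C\alpha_k^2+C\min\{\beta_k,\ \epsilon^2+\rho_i(C\omega_k)^2\}.$$
Since $\sum_k\tau_k\alpha_k^2\le C\Lambda^2+C\sqrt{p\Lambda T}$, summing over epochs proves (2).

**Proof of (3).** If $\kappa=0$, then $\Gamma=\sqrt T$ and (2) suffices. Let $\kappa>0$ and $n=N\eta^{-d_x}$. For $\tau_k\le T$, we have $\tau_k\omega_k^2\le C\Lambda h$ and $\tau_k\beta_k\le C\Lambda\sqrt T$. Define
$$X_k=\frac{\tau_k\min\{\beta_k,\rho_i(C\omega_k)^2\}}{C'\Lambda}.$$
For a large constant $C'$, we have $X_k\le\sqrt T$, and Proposition 2 gives $\mathbb P_Q(X_k>y)\le\min\{1,n(h/y)^{\kappa/2}\}$. For $y\le\sqrt T$, the right side is at most $\Gamma(n)/y$. Since $\Gamma(n)\ge1$,
$$\mathbb E_QX_k\le1+\int_1^{\sqrt T}\frac{\Gamma(n)}y\,dy\le C\Lambda\Gamma(n).$$
Also, $\tau_k\min\{\beta_k,\epsilon^2\}\le C\Lambda\min\{\sqrt T,h\}\le C\Lambda\Gamma(n)$. Each of the at most $C\Lambda$ summands in (2) thus has mean at most $C\Lambda^2\Gamma(n)$, which proves (3). ∎

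## F Regret Lower Bounds

Fix unit vectors $q\in\mathbb R^{d_x}$ and $v\in\mathbb R^{d_u}$. Write $K_Q=K(\Theta_\circ,Q)$, $K_\circ=K_{Q_\circ}$ and $\xi=(K_Q-K_\circ)^\top v$. Let $C_\xi\ge1$ bound $\|\xi\|$ on $\mathcal Q_{\eta_0}$. For $a\in\mathbb R^{d_x}$ and $b\in\mathbb R$, define
$$\Theta(a,b)=\Theta_\circ+q\,[\,a^\top-bv^\top K_\circ\quad bv^\top\,].$$
These models do not depend on $Q$. Their differences satisfy
$$\Theta(a',\delta)-\Theta(a,0)=\delta qv^\top[-K_Q\ \ I]+[\,qz^\top\ \ 0\,],\qquad z=a'-a+\delta\xi.\tag{8}$$
All models used below are within $CT^{-1/4}$ of $\Theta_\circ$. For $T\ge T_0$, they satisfy Assumption 1 with the common initial gain $K_\circ$.

### F.1 Two Fleets That Are Hard to Distinguish

**Lemma 5.** *Let $T\ge T_0$, $Q\in\mathcal Q_{\eta_0}$ and $n\ge1$. Suppose that*
$$0<\delta\le(nT)^{-1/4},\qquad\|a\|,\|a'\|\le2C_\xi\delta,\qquad\|a'-a+\delta\xi\|\le(nT)^{-1/2}.$$
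*Two fleets differ only in $n$ designated systems, which have model $\Theta=\Theta(a,0)$ in the first and $\Theta'=\Theta(a',\delta)$ in the second. For any algorithm, the mean regrets of the designated systems in the two fleets sum to at least $cT\delta^2-C$.*

*Proof.* Regret is at least $-C$, so we may assume that $T\delta^2$ exceeds a large constant. Let $K,K'$ be the two optimal gains, and let $\Delta=\Theta'-\Theta$.

*The gains differ.* Following [15], differentiate (4) at $(\Theta_\circ,Q)$ in the direction $qv^\top[-K_Q\ \ I]$. In this direction, $\dot F=B\dot K$. The two identities in (4) give $\dot P=F^\top\dot PF$, so $\dot P=0$. The first then gives
$$\dot K=-H^{-1}vq^\top PF.$$
The matrix $PF=WA$ is invertible, so $\|\dot K\|\ge c$ uniformly in $Q$. By (8) and Taylor's theorem,
$$\|K'-K\|\ge c\delta-C\|z\|-C\delta^2\ge c\delta/2.\tag{9}$$
Here we used $\|z\|\le T^{-1/2}$ and the largeness of $T\delta^2$ and $T$.

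*The observations are close.* Let $\mathbb P,\mathbb P'$ be the laws of the whole fleet's record before time $T'$, including the algorithm's randomness. Let $S,S'$ be the means of $S_{T'}$ over the designated systems in the two fleets. By Lemma 3(iii), it suffices to show $S+S'\ge cT\delta^2$. We may assume $S\le T\delta^2$.

Since $\|K-K_Q\|\le C\delta$, equation (8) gives
$$\|\Delta\langle K\rangle\|\le\|z\|+C\delta^2\le C(nT)^{-1/2}.$$
For a designated system, the two conditional means of $x_{t+1}$ differ by $\Delta\langle K\rangle x_t+\Delta_B(u_t-Kx_t)$. All other conditional laws agree. The chain rule and Lemma 3(i) yield
$$\mathrm{KL}(\mathbb P\|\mathbb P')\le n\Big(\frac{C(T+S)}{nT}+\delta^2S\Big)\le C.$$

*Conclusion.* Let $\psi$ be a top right singular vector of $K-K'$. Given the past, each $\psi^\top x_t^{(i)}$ is Gaussian with variance one, so its absolute value is at least $1/2$ with probability above $0.6$. Let $\mathcal G$ be the event that this happens for at least half of the pairs $(i,t)$ with $i$ designated and $t<T'$. Azuma's inequality gives $\mathbb P(\mathcal G^c)\le e^{-cT}$. On $\mathcal G$, (9) implies
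$$\frac1n\sum_{i,\,t<T'}\Big(\|u_t^{(i)}-Kx_t^{(i)}\|^2+\|u_t^{(i)}-K'x_t^{(i)}\|^2\Big)\ge\frac1{2n}\sum_{i,\,t<T'}\|(K-K')x_t^{(i)}\|^2\ge cT\delta^2.$$
Integrate over $\mathcal G$ against $\min(d\mathbb P,d\mathbb P')$. The Bretagnolle–Huber inequality gives
$$S+S'\ge cT\delta^2\big(\tfrac12e^{-C}-e^{-cT}\big),$$
which suffices for $T\ge T_0$. ∎

### F.2 Proof of Theorem 3

We prove the two terms separately, since the larger is at least half their sum. In each case, we draw a fleet independently of $Q$ and bound the average regret. Some fleet and some system then attain that bound. Write $d=d_x$.

**The term $\sqrt{T/m}$.** Set $\delta=(mT)^{-1/4}$. Give $m$ systems the common model $\Theta(a,b)$, where $b$ is uniform on $\{0,\delta\}$ and, independently, $a$ is uniform on the ball of radius $2C_\xi\delta$. Give the other $M-m\ge m$ systems the model $\Theta_\circ$. Assumption 2 holds because $N\ge2$.

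For each $Q$, pair $(a,0)$ with $(a-\delta\xi,\delta)$ whenever $\|a\|\le C_\xi\delta$. This pairing preserves measure and covers prior mass $2^{-d}$. Lemma 5 applies to every pair with $n=m$, and unpaired instances have regret at least $-C$. The average regret is therefore at least $c\sqrt{T/m}-C$.

**The term $\Gamma(N\eta^{-\kappa})$.** Fix $y\in(0,\sqrt T]$ and set
$$\delta=\sqrt{y/T},\qquad\varrho=\frac{c_0\eta\delta}{2\sqrt d},\qquad\ell=\min\big\{\varrho,\ \max\{\epsilon,T^{-1/2}\}\big\}.$$
Let $J\ge0$ be the integer with $2^J\ell\le\varrho<2^{J+1}\ell$. Since $\max\{\epsilon,T^{-1/2}\}\ge\sqrt{h/(2T)}$ and $\varrho\le\eta\delta/2$,
$$2^{-J}\ge\ell/\varrho\ge\min\{1,\ \eta^{-1}\sqrt{h/y}\}.\tag{10}$$

*Step 1: a set of dimension $s$.* Let $\nu\ge0$ be the largest integer with $N_02^\nu\le N$, and put
$$\phi(l)=\min\{dl,\ \lfloor sl\rfloor+\nu\},\qquad l\ge0.$$
Then $\phi(0)=0$, the increments of $\phi$ lie in $\{0,\dots,d\}$, and
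$$\phi(l_2)-\phi(l_1)\le s(l_2-l_1)+\nu+1\qquad(l_1\le l_2).\tag{11}$$
Let $U$ consist of the points $\ell\sum_{l=0}^{J-1}2^lb_l$, where $b_l\in\{0,1\}^d$ vanishes outside its first $\phi(l+1)-\phi(l)$ coordinates. The set $U$ lies in $[0,\varrho)^d$, contains $0$, and is $\ell$-separated. It has $2^{\phi(J)}$ points, so (10) gives
$$|U|\,2^{-dJ}\ge c\min\{1,N2^{-\kappa J}\}\ge c\min\{1,\ N\eta^{-\kappa}(h/y)^{\kappa/2}\}.\tag{12}$$

By (11), for any integers $l_1\le l_2$, a dyadic cube of side $\ell2^{l_2}$ contains at most $2^{\nu+1+s(l_2-l_1)}$ dyadic cubes of side $\ell2^{l_1}$ that meet $U$. Given $r\ge\omega>0$, choose the larger side in $[2r,4r)$ and the smaller in $(\omega/(2\sqrt d),\omega/\sqrt d]$. A ball of radius $r$ meets at most $2^d$ large cubes. Its intersection with $U$ is therefore covered by at most $C_d2^\nu(r/\omega)^s$ sets of diameter at most $\omega$, where $C_d$ depends only on $d$.

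*Step 2: the fleet.* Place $m$ systems at each $\Theta(a,b)$ with $(a,b)\in U\times\{0,\delta\}$. Since $2^J\le T^{1/4}$, this uses $2m|U|\le mNT^{s/4}<M$ systems.

One further system, system $1$, has model $\Theta(a+\chi,b)$ with $(a,b)$ uniform on $U\times\{0,\delta\}$. If $\epsilon\ge T^{-1/2}$, the offset $\chi$ is independent and uniform on the ball of radius $\ell/2\le\epsilon/2$. Otherwise $\chi=0$. All remaining systems have model $\Theta(0,0)$.

Assumption 2(a) holds by construction. For $s=0$, there are $2|U|\le2^{\nu+1}\le N$ clusters of diameter at most $\epsilon$, which gives (b). For $s>0$, the fleet's models form two isometric copies of $U$ and one extra point, so (b) holds with $N_0=2C_d+1$.

*Step 3: counting confusable pairs.* Call $(a,a')\in U^2$ *matched* if
$$\|a'-a+\delta\xi\|\le\ell/4.$$
Since $U$ is $\ell$-separated, for each $Q$ every $a$ is matched to at most one $a'$, and conversely.

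For a fixed pair, matching requires $\xi$ to lie in a ball of radius $\ell/(4\delta)$. That ball is contained in $\{\|\xi\|\le c_0\eta\}$, because $\|a-a'\|+\ell/4\le\sqrt d\varrho+\varrho/4\le c_0\eta\delta$. By Lemma 2, the pair is matched with probability at least $c(\ell/(\eta\delta))^d\ge c'2^{-dJ}$.

Let $\pi(Q)$ be the number of matched pairs divided by $|U|$. Summing over pairs and using (12),
$$\mathbb E_Q\pi(Q)\ge c\min\{1,\ N\eta^{-\kappa}(h/y)^{\kappa/2}\}.\tag{13}$$

*Step 4: regret.* Fix $Q$ and a matched pair, and put $z=a'-a+\delta\xi$.

- If $\epsilon<T^{-1/2}$, then $\|z\|\le T^{-1/2}$. Lemma 5 applies to $\Theta(a,0)$ and $\Theta(a',\delta)$ with $n=1$.
- If $\epsilon\ge T^{-1/2}$, pair $\Theta(a+\chi,0)$ with $\Theta(a'+\chi-z,\delta)$ for $\|\chi\|\le\ell/4$. Both offsets are admissible, and the vector in (8) vanishes for this pair. Lemma 5 again applies with $n=1$.

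In either case, the pairing preserves measure, uses each instance at most once, and covers prior mass at least $2^{-d}\pi(Q)$. Given $Q$, the average regret of system $1$ is thus at least $c\pi(Q)T\delta^2-C=c\pi(Q)y-C$. Averaging with (13) and maximizing over $y$ gives $c\Gamma(N\eta^{-\kappa})-C$. ∎

### F.3 Proof of Proposition 3

Set $\delta=T^{-1/4}$, and divide the systems other than system $1$ into two groups of size $m$.

For (a), give the groups the models $\Theta(0,0)$ and $\Theta(-\delta\xi,\delta)$. System $1$ may have either model. Lemma 5 with $n=1$ gives the claim.

For (b), draw $b$ uniformly from $\{0,\delta\}$ and $a$ uniformly from the ball of radius $2C_\xi\delta$, independently of each other and of $Q$. System $1$ has model $\Theta(a,b)$.

- If $b=0$, the first group is honest and shares this model. The second group follows the protocol on simulated plants with model $\Theta(a-\delta\xi,\delta)$.
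- If $b=\delta$, the second group is honest and shares this model. The first group simulates $\Theta(a+\delta\xi,0)$.

To the algorithm, the instances $(a,0)$ and $(a-\delta\xi,\delta)$ differ only in system $1$. Pair them for $\|a\|\le C_\xi\delta$ and apply Lemma 5 with $n=1$. The average regret is at least $c\sqrt T-C$ for every $Q$, which proves (b) for $T\ge T_0$. ∎
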